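\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Counting Bound on Blocking in Loss Network Systems\\ with Advanced Reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a pool of $C$ reusable resource units that Poisson customers book in advance, with finitely many possible reservation and service times. \citet{LS} proved two results for growing volume and a fixed customer mix. The blocking probabilities are asymptotically at most $1/2$ if $C$ equals the traffic intensity $\rho$, and they tend to zero if $C=(1+\epsilon)\rho$. We give a short proof that counts rejected requests on each sample path and then applies Doob's inequality. The proof also gives a stronger result. For a fixed mix and $C\ge\rho$, every customer type of positive probability is blocked with probability $O(\rho^{-1/2})$, so the bound $1/2$ can be replaced by $0$. It follows that, for fixed positive reward rates, their class selection policy is asymptotically optimal without a capacity buffer.
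\end{abstract}

\section{Introduction}

This paper concerns loss systems in which service is booked ahead of time. Each customer asks for one unit of a common pool over a specified time interval. The request is granted if a unit is free throughout that interval, and is lost otherwise. Hotel rooms and rental cars are the usual examples. The basic question is how often customers are turned away when the pool is large and the demand is close to its capacity.

The difficulty is that a customer can be blocked at any point of her interval, and the load she sees there depends on earlier admission decisions. We show that this load does not have to be described. It is enough to count the rejected intervals that pass through one fixed time point.

\subsection{Main results and contributions}

A customer has \emph{type} $(d,s)$ if she asks for $s$ units of service time, beginning $d$ units of time after her arrival. Let $\lambda_{ds}$ be the arrival rate of this type and $Q_{ds}$ its steady-state blocking probability. The traffic intensity is $\rho=\sum_{d,s}\lambda_{ds}s$, and type $(d,s)$ contributes the share $w_{ds}=\lambda_{ds}s/\rho$ of it.

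\begin{theorem}\label{main}
Consider the system of Section~\ref{model}, with capacity $C$, Poisson arrivals, finitely many types, and service times in $[1,v]$.
\begin{enumerate}[(a)]
\item If $C\ge\rho$, then
\begin{equation}\label{bound}
\sum_{d,s}w_{ds}\,Q_{ds}\le 10\sqrt{v/\rho}.
\end{equation}
In particular, if $C=\rho\to\infty$ with the type distribution fixed, then $Q_{ds}\to0$ for every type of positive probability.
\item If $C=(1+\epsilon)\rho$ with $\epsilon>0$, then $Q_{ds}\le(5/\epsilon)\sqrt{v/\rho}$ for every type. In particular, all blocking probabilities tend to zero as $\rho\to\infty$ with $\epsilon$ and $v$ fixed.
\end{enumerate}
\end{theorem}

This implies the main theorem of \citet[Theorem~1]{LS}. That theorem concerns the same model with fixed distributions, and gives the asymptotic bound $1/2$ in case (a) and the limit $0$ in case (b). Our proof consists of two short lemmas and uses none of their results. The order $\rho^{-1/2}$ in \eqref{bound} is best possible when $C=\rho$.

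The bound also applies to the \emph{improved class selection policy} (ICSP) of \citet{LS}, which plans to use at most $(1-\epsilon)C$ units on average. Write $\mathcal R(\cdot)$ for the long-run expected revenue rate.

\begin{theorem}\label{revenue}
In the same system, let the classes pay reward rates in $[r_{\min},r_{\max}]$, where $r_{\min}>0$. For $\epsilon\in[0,1)$, put $\rho_\epsilon=\min\{\rho,(1-\epsilon)C\}$. Then
\[
\mathcal R(\mathrm{ICSP})\ge(1-\epsilon)\left(1-10\,\frac{r_{\max}}{r_{\min}}\sqrt{\frac{v}{\rho_\epsilon}}\right)\mathcal R(\mathrm{OPT}).
\]
\end{theorem}

As $C,\rho\to\infty$ with $\epsilon$, $v$ and the rewards fixed, this recovers the guarantee $1-\epsilon$ of their Theorem~2. It also allows $\epsilon=0$.

\subsection{Relevant Literature}

Loss systems without advanced reservation are surveyed by \citet{Kelly}. For a single pool, Erlang's formula gives a blocking probability of order $\rho^{-1/2}$ at $C=\rho$ \citep{Jag}. \citet{LR} used that formula and a knapsack relaxation to analyze class selection. With advanced reservation, \citet{CJP} treated special reservation and service distributions, and \citet{LuR} treated subexponential resource requirements.

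The closest work is \citet{LS}. They bound blocking by the \emph{virtual blocking probability}, the chance that a request would meet a load of at least $C$ if all earlier requests had been accepted. They find its limit by describing the booking profile and reducing its maximum to that of an asymmetric random walk. The argument passes through three models of increasing generality, using eight lemmas and three propositions. \citet{MT} also use the infinite-capacity system as a proxy for blocking. The journal version of Levi and Shi's paper, \citet{CLS}, allows general distributions and analyzes class selection with a capacity buffer; this description is based on its abstract. \citet{LJ} obtain near-optimal pricing controls for large systems with advanced reservation and deterministic service times.

We take two ideas from \citet{LS}: comparing with the infinite-capacity system, and writing its load in terms of service starts and ends. Doob's inequality is a standard way to control such a load. Passing to the nearest marked point on each side of a fixed point is also a familiar device for intervals on a line. Our contribution is to use that device to count rejections (Lemma~\ref{count}). We are not aware of an earlier use of it for this model.

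\subsection{Structure of this paper}

Section~\ref{model} sets up the model, and Section~\ref{analysis} proves Theorem~\ref{main}. Section~\ref{rm} deduces Theorem~\ref{revenue}, and Section~\ref{conclusion} concludes. The Appendix rederives the limits of the virtual blocking probabilities, which neither theorem needs.

\section{The Loss System with Advanced Reservation}\label{model}

There are $C$ resource units and $M$ customer classes. The classes arrive as independent Poisson processes with rates $\lambda_k$ and have mean service times $\mu_k$. Each customer independently draws a type $(d,s)$ from a distribution that depends on her class and has finite support in $[0,u]\times[1,v]$. The two coordinates may be correlated. If she arrives at time $a$, she requests the interval $[a+d,a+d+s]$. She is rejected if some point of it already lies in $C$ accepted intervals, and is accepted otherwise. Reservations are never canceled.

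This rule ignores the class, so we merge the classes. The types then arrive as independent Poisson processes with rates $\lambda_{ds}$. Their total rate $\lambda$ satisfies $\lambda\le\rho$, since $s\ge1$.

To construct the steady state, let arrivals occur on the whole real line. After a gap between arrivals longer than $u+v$, no reservation is outstanding. Almost surely, such gaps occur arbitrarily far in the past and in the future. Running the acceptance rule from these gaps determines every decision and defines a stationary system. A system started at a finite time agrees with it after the first such gap.

Let $Q_{ds}$ be the probability that some point of $[d,d+s]$ lies in $C$ intervals accepted before time $0$. Each decision depends only on the customer's type and on earlier arrivals. Since Poisson arrivals see time averages, $Q_{ds}$ is the blocking probability of type $(d,s)$ in every class. More precisely, the expected number of rejected type-$(d,s)$ customers arriving in an interval $J$ is $\lambda_{ds}Q_{ds}|J|$ (the Mecke formula; see \citealp[Chapter~4]{LP}).

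\section{An Analysis of Blocking Probabilities by Counting}\label{analysis}

We compare two quantities:
\begin{align*}
Y(t)&=\text{the number of requested intervals, accepted or not, that contain }t,\\
L&=\text{the number of rejected intervals that contain }0.
\end{align*}
A request of type $(d,s)$ contains $0$ exactly when it arrives in $[-d-s,-d]$, an interval of length $s$. Hence
\begin{equation}\label{means}
Y(0)\sim\mathrm{Poisson}(\rho),\qquad \E L=\sum_{d,s}\lambda_{ds}s\,Q_{ds}=\rho\sum_{d,s}w_{ds}Q_{ds}.
\end{equation}
We first bound $L$ by the excess of $Y$ over $C$, and then show that $Y$ stays close to $\rho$.

\subsection{Counting the Rejected Requests}

\begin{lemma}\label{count}
On every sample path,
\[
L\le\sup_{t\in[-v,0]}(Y(t)-C)^+ +\sup_{t\in[0,v]}(Y(t)-C)^+ .
\]
\end{lemma}

\begin{proof}
In each of the $L$ rejected intervals, mark a point that lies in $C$ accepted intervals. Such a point exists by the rejection rule, and all marks lie in $[-v,v]$.

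Suppose that $n\ge1$ of these intervals have their mark in $[0,v]$, and let $t$ be the smallest such mark. Each of the $n$ intervals contains both $0$ and a point of $[t,v]$, so it contains $t$. The point $t$ also lies in $C$ accepted intervals. Thus $Y(t)\ge C+n$, and $n$ is at most the second supremum. For the intervals marked in $[-v,0)$, argue in the same way with the largest mark.
\end{proof}

\subsection{Fluctuations of the Offered Load}

Let $N$ be a Poisson process of rate $\lambda$. Doob's $L^2$ inequality \citep{Doob}, applied to the martingale $N(t)-\lambda t$, gives $\E\sup_{t\le h}(N(t)-\lambda t)^2\le4\lambda h$. Therefore
\begin{equation}\label{doob}
\E\sup_{t\in[0,h]}|N(t)-\lambda t|\le2\sqrt{\lambda h}.
\end{equation}

\begin{lemma}\label{fluct}
For every real $a$, we have $\displaystyle\E\sup_{t\in[a,a+v]}|Y(t)-\rho|\le5\sqrt{v\rho}$.
\end{lemma}

\begin{proof}
By stationarity, take $a=0$. Let $A(t)$ count the requested intervals that start in $(0,t]$, and let $B(t)$ count those that end in $[0,t)$. Then
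\begin{equation}\label{split}
Y(t)-Y(0)=\bigl(A(t)-\lambda t\bigr)-\bigl(B(t)-\lambda t\bigr).
\end{equation}
Within each type, the start times are a fixed shift of the arrival times, and so are the end times. The types are independent, so $A$ and $B$ are each Poisson processes of rate $\lambda$. (We do not need them to be independent, and the left-continuity of $B$ does not affect \eqref{doob}.) Also $\E|Y(0)-\rho|\le\sqrt\rho$, because $Y(0)$ has variance $\rho$. By \eqref{doob} and the triangle inequality, the expected supremum is at most $\sqrt\rho+4\sqrt{\lambda v}\le5\sqrt{v\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) If $C\ge\rho$, then $(Y(t)-C)^+\le|Y(t)-\rho|$. The two lemmas give $\E L\le10\sqrt{v\rho}$, which is \eqref{bound} by \eqref{means}. For a fixed type distribution the shares $w_{ds}$ are constants, so $Q_{ds}\le(10/w_{ds})\sqrt{v/\rho}\to0$ whenever $w_{ds}>0$.

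(b) The accepted intervals are among those counted by $Y$. Markov's inequality and Lemma~\ref{fluct} give
\[
Q_{ds}\le\P\Bigl(\sup_{t\in[d,d+v]}Y(t)\ge(1+\epsilon)\rho\Bigr)\le\frac{5\sqrt{v\rho}}{\epsilon\rho}.\qedhere
\]
\end{proof}

\subsection{Discussion of the Results}

\paragraph{Sharpness of the Rate.}
At most $C$ accepted intervals contain $0$, so $L\ge(Y(0)-C)^+$. When $C=\rho$, Stirling's formula gives
\[
\E L\ge\E(Y(0)-\rho)^+=\rho\,\P(Y(0)=\rho)\sim\sqrt{\rho/(2\pi)}.
\]
For fixed $v$, the left side of \eqref{bound} is therefore of exact order $\rho^{-1/2}$ at critical load.

\paragraph{Distinction from Virtual Blocking.}
Let $Y_0(t)$ count the requests made before time $0$ whose intervals contain $t$. The virtual blocking probability is
\[
P_{ds}=\P\Bigl(\sup_{t\in[d,d+s]}Y_0(t)\ge C\Bigr)\ge Q_{ds}.
\]
The proof of part (b) bounds $P_{ds}$ as well. At critical load its limit is given by the following result of \citet[Proposition~3]{LS}. The Appendix derives it from our estimates.

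\begin{proposition}\label{virtual}
Fix the type distribution, and let $i$ be the smallest reservation time of positive probability. Let $C=\rho\to\infty$ and $s\in[1,v]$. Then $P_{is}\to1/2$, and $P_{ds}\to0$ for every $d\in(i,u]$.
\end{proposition}

Thus an argument that relies only on $Q_{ds}\le P_{ds}$ cannot improve on $1/2$ for $d=i$. The offered load does exceed $C$ about half of the time, but only by an amount of order $\sqrt\rho$. Lemma~\ref{count} bounds the number of rejections by the size of this excess.

\section{An Application in Revenue Management}\label{rm}

\paragraph{Model and Policy.}
Suppose that class $k$ pays $r_k$ per unit of service time, and that the seller may refuse requests that would fit. Following \citet{LR} and \citet{LS}, consider the knapsack problem
\[
V_\epsilon=\max\Bigl\{\sum_k r_k\alpha_k\lambda_k\mu_k:\ \sum_k\alpha_k\lambda_k\mu_k\le(1-\epsilon)C,\ \ 0\le\alpha_k\le1\Bigr\},
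\]
with optimal solution $\alpha^*$. The ICSP retains each class-$k$ request independently with probability $\alpha_k^*$, and accepts a retained request if it fits.

\begin{proof}[Proof of Theorem~\ref{revenue}]
We begin with the standard knapsack bound. Under any policy started from an empty system, let $x_k$ be the expected number of class-$k$ customers in service, averaged over $[0,T]$. Then $x_k\le\lambda_k\mu_k$ and $\sum_kx_k\le C$, so the revenue rate $\sum_kr_kx_k$ is at most $V_0$. Multiplying an optimal solution for $V_0$ by $1-\epsilon$ shows that $V_\epsilon\ge(1-\epsilon)V_0\ge(1-\epsilon)\mathcal R(\mathrm{OPT})$.

The retained requests form a system as in Section~\ref{model}. Since the rewards are positive, its traffic intensity is $\rho_\epsilon\le C$. Serving all of these requests would earn $V_\epsilon\ge r_{\min}\rho_\epsilon$. By \eqref{bound}, blocking removes at most $10\sqrt{v\rho_\epsilon}$ of the traffic. Hence
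\[
\mathcal R(\mathrm{ICSP})\ge V_\epsilon-10\,r_{\max}\sqrt{v\rho_\epsilon}\ge V_\epsilon\left(1-10\,\frac{r_{\max}}{r_{\min}}\sqrt{\frac v{\rho_\epsilon}}\right).
\]
This proves the theorem if the last factor is nonnegative. Otherwise the claim is trivial.
\end{proof}

\section{Conclusion}\label{conclusion}

We mention two questions that the argument leaves open. (a) We have not optimized the constant in \eqref{bound}. It would be interesting to find the exact asymptotics of each $Q_{ds}$ at $C=\rho$. (b) Lemma~\ref{count} uses the fact that each request is an interval on a single pool. One could look for a similar count when a request needs several pools at once.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{virtual}]
The ratio $\rho/\lambda$ is fixed. Let $\gamma>0$ be the probability of reservation time $i$, and put $\delta=\lambda^{-1/4}$, where we may assume $\lambda\ge1$. We write $O_P(\sqrt\lambda)$ for a term whose ratio to $\sqrt\lambda$ is bounded in probability.

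For $t\in[i+\delta,u+v]$, let $Z(t)$ count the requests with reservation time $i$ that start in $(t-\delta,t]$. These requests arrive after time $0$, and their intervals contain $t$ because $\delta\le1$. Hence $Y_0(t)\le Y(t)-Z(t)$. The start times of the requests with reservation time $i$ form a Poisson process of rate $\gamma\lambda$. By \eqref{doob}, $Z(t)=\gamma\lambda\delta+O_P(\sqrt\lambda)$ uniformly in $t$. Lemma~\ref{fluct}, applied to finitely many windows, gives $Y(t)=\rho+O_P(\sqrt\lambda)$ uniformly in $t$. Therefore
\[
\sup_{t\in[i+\delta,u+v]}Y_0(t)\le C-\gamma\lambda^{3/4}+O_P(\sqrt\lambda),
\]
which is less than $C$ with probability tending to one. This proves the claim for $d>i$.

For $d=i$, only the interval $[i,i+\delta]$ remains to be considered. Every request whose interval contains $i$ has arrived by time $0$, so $Y_0(i)=Y(i)$ almost surely. By \eqref{doob}, \eqref{split} and stationarity, the variable $\Delta=\sup_{t\in[i,i+\delta]}|Y(t)-Y(i)|$ has mean at most $4\sqrt{\lambda\delta}=o(\sqrt\rho)$. Since $Y_0\le Y$,
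\[
\P(Y(i)\ge\rho)\le P_{is}\le\P(Y(i)+\Delta\ge\rho)+o(1).
\]
The variable $Y(i)$ is Poisson with mean $\rho$, so both bounds tend to $1/2$ by the central limit theorem.
\end{proof}

\end{document}
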